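\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Kt}{\widetilde K}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title[Crack fronts in anisotropic delamination]{Crack fronts in anisotropic delamination: a triangle inequality for smoothness and a singular minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adhesive with a sawtooth law loses strength abruptly at certain values of the opening. The sets where these values are attained are the crack fronts. We study them for local energy minimizers of a homogeneous, three-dimensional, linearly elastic body with a flat bond, under loads which are smooth near the bond. For every elasticity tensor, the fronts have locally finite length and are $C^\infty$ curves outside a relatively closed set of length zero. This exceptional set is empty if the square root of the half-space stiffness of the material satisfies the triangle inequality, in particular if the stiffness is convex. Some restriction on the material is necessary. For sufficiently anisotropic cubic crystals we construct a load whose unique global minimizer has three fronts crossing at one point.
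\end{abstract}

\maketitle

\section{Introduction}
We investigate the shape of the crack fronts in the delamination of anisotropic bodies. In the model of Dao, Gwinner, Noll and Ovcharova \cite{DGNO}, the energy $j$ of the adhesive is a minimum of finitely many smooth functions of the opening, so that the adhesive stress $j'$ drops at finitely many openings $t_i$. Their aim is to compute the crack front and the stress along the bond, which they do for a discretized planar specimen. They observe that minimizing the energy amounts to choosing a branch of $j$ at every point of the bond, and that this choice ranges over all measurable selections.

This raises the question whether a minimizer has a crack front in any geometric sense. In a three-dimensional body the bond is a surface. The set where the opening equals $t_i$ could a priori have corners, junctions or positive area, and on this set the law does not determine the stress. We show that the answer depends on the material.

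We assume that the bond is flat, that the elasticity tensor is constant, and that the load is smooth near the bond. Let $M(\xi)$ be the normal stiffness of the elastic half-space at wave vector $\xi$. For every material, the fronts of a local minimizer are $C^\infty$ curves outside a relatively closed set of length zero. If
\begin{equation}\label{metric}
\sqrt{M(\xi+\xi')}\le \sqrt{M(\xi)}+\sqrt{M(\xi')}\qquad\text{for all }\xi,\xi'\in\R^2,
\end{equation}
there are no exceptional points at all (Theorem \ref{main}). This covers every convex $M$ and leaves a wide margin beyond convexity. On the other hand, for a sufficiently anisotropic cubic crystal bonded along a $(111)$ face, three fronts can cross in a unique global minimizer (Theorem \ref{counter}).

The closest earlier work is that of Allen and Smit Vega Garcia \cite{AS} on the equation $(-\Delta)^su=1_{\{u>c\}}$, where the dimension of the singular set is estimated. The case $s=1/2$ is the scalar isotropic analogue of our problem, and the case of the Laplacian goes back to Monneau and Weiss \cite{MW}. That theory is built on monotonicity formulas and homogeneous blow-up limits. The difficulty with anisotropic elasticity is that we have no such formula, and that the boundary operator need not obey a maximum principle.

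Our substitute is to move the front with speed $\sqrt K$, where $K$ is the surface Green function centered at a supposed singular point. After adding one perfect square to the second variation, each pair of front points $x,y$ contributes one of the factors $c^2-(a-b)^2$ or $(a+b)^2-c^2$. Here $a,b,c$ are the sides of the triangle $0,x,y$, measured by $K^{-1/2}$. Condition \eqref{metric} makes both factors nonnegative.

The paper is organized as follows. Section \ref{problem} states the problem, and Section \ref{reduction} reduces it to the contact boundary. Sections \ref{stability} and \ref{points} provide the tools. Section \ref{result} proves the regularity theorem, and Section \ref{crystal} constructs the singular minimizer.

For the existence theory of hemivariational inequalities see \cite{NP}, and for their numerical analysis see \cite{Han}. Caffarelli, Cagnetti and Figalli \cite{CCF} study a different free boundary, the edge of the closed zone in a scalar cohesive model with a smooth law. We do not treat that edge here.

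\section{The delamination problem}\label{problem}

\subsection{Energy and fronts}
A bounded Lipschitz domain $\Omega\subset\R^3$ is clamped on a part $\Gamma_u$ of its boundary of positive area and is glued along $\Gamma_c$. Let $V=\{v\in H^1(\Omega;\R^3):v=0\text{ on }\Gamma_u\}$ and $a(u,v)=\int_\Omega \mathbf C\varepsilon(u):\varepsilon(v)$. The three-dimensional version of the program in \cite{DGNO} is
\begin{equation}\label{program}
\begin{array}{ll}
\text{minimize}&\Pi(v)=\frac12a(v,v)+\int_{\Gamma_c}j(v_3)\,dx-\ell(v)\\[3pt]
\text{subject to}& v\in V,\quad v_3\ge0\text{ on }\Gamma_c .
\end{array}
\end{equation}
We assume the following throughout.
\begin{enumerate}
\item[$(A_1)$] $\Gamma_c$ is an open subset of the plane $\{x_3=0\}=\R^2$, at positive distance from $\Gamma_u$. Near each of its points, $\Omega$ coincides with $H=\{x_3>0\}$.
\item[$(A_2)$] The tensor $\mathbf C$ is constant, has the usual symmetries, and is positive definite on symmetric matrices.
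\item[$(A_3)$] Near each point of $\Gamma_c$, the load $\ell\in V^*$ is given by $C^\infty$ body and surface forces.
\item[$(A_4)$] $j$ is continuous on $[0,\infty)$, and $C^\infty$ with bounded second derivative on each of $[0,t_1],\dots,[t_m,\infty)$, where $0<t_1<\dots<t_m$. The drops $\kappa_i=j'_-(t_i)-j'_+(t_i)$ are positive.
\end{enumerate}
Any minimum of finitely many quadratic or affine functions satisfies $(A_4)$. Local minimizers $u$ are understood with respect to the norm of $V$. We will see that $u_3$ is continuous on $\Gamma_c$, and we define the \emph{fronts} as
\[
\Gamma_i=\{x\in\Gamma_c:u_3(x)=t_i\}.
\]

\subsection{Half-space stiffness}
For $\xi\in\R^2\setminus\{0\}$ put $e_\xi(U)=\sym(\mathrm iU\otimes\xi+U'\otimes e_3)$ and
\begin{equation}\label{stiff}
M(\xi)=\min\Big\{\int_0^\infty \mathbf Ce_\xi(U):\overline{e_\xi(U)}\,dt:\ U\in H^1(0,\infty;\mathbb C^3),\ U_3(0)=1\Big\}.
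\end{equation}
Then $M$ is positive, even, smooth, and homogeneous of degree one. We set $M(0)=0$. Computed in polar coordinates, the inverse Fourier transform of $1/M$ is
\[
K(x)=\frac1{2\pi M(x^\perp)},
\]
where $\perp$ is rotation by a right angle. Thus $K$ is positive and comparable to $1/|x|$ for every material. We use two classical facts. For the first see \cite{Willis}.
\begin{enumerate}
\item[$(E_1)$] A compactly supported normal traction $\varphi\in H^{-1/2}(\R^2)$ produces a finite energy displacement $U[\varphi]$ of $H$, with $a_H(U[\varphi],v)=\langle\varphi,v_3\rangle$ and normal trace $K*\varphi$. It is the convolution of $\varphi$ with a kernel which is smooth on $\overline H\setminus\{0\}$.
\item[$(E_2)$] An $H^1$ solution of the elasticity system in a half-ball, with smooth body force and smooth traction on the flat side, is smooth up to that side.
\end{enumerate}
By a \emph{cutoff} we mean a $C^\infty_c$ function with values in $[0,1]$. Let $\chi$ be a cutoff on $\R^3$ equal to $1$ near a closed disc, and let $\varphi\in L^\infty$ be supported in that disc. On $\{0<\chi<1\}$, both $U[\varphi]$ and $\nabla U[\varphi]$ are bounded by $C\|\varphi\|_{H^{-1}}$ and by $C\|\varphi\|_{L^1}$. Hence
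\begin{equation}\label{cut}
a_H(\chi U[\varphi],\chi U[\varphi])\le\langle\varphi,K*\varphi\rangle+C\min\{\|\varphi\|_{H^{-1}},\|\varphi\|_{L^1}\}^2 .
\end{equation}

\begin{definition}
The material is called metric if \eqref{metric} holds. Equivalently, $d(x-y)$ is a metric on $\R^2$, where $d=K^{-1/2}$ and $d(0)=0$.
\end{definition}

\begin{example}[Convex stiffness]
If $M$ is convex, then $M$ and $\sqrt M$ are subadditive. This includes isotropic materials, and all materials invariant under rotations about $e_3$, since then $M$ is a multiple of $|\xi|$.
\end{example}

\begin{example}[Beyond convexity]
The material is metric if, possibly after a linear change of the variable $\xi$,
\[
\max_{|\xi|=1}|\nabla M(\xi)|\le3\min_{|\xi|=1}M(\xi).
\]
Indeed, for $M(\xi')\le M(\xi)$ we get $M(\xi+\xi')\le M(\xi)+3M(\xi')\le(\sqrt{M(\xi)}+\sqrt{M(\xi')})^2$. To illustrate the margin, $|\xi|(1+b\cos6\theta)$ is convex only for $|b|\le1/35$, but passes this test for $|b|\le1/4$.
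\end{example}

\section{Reduction to the contact boundary}\label{reduction}
Until the end of Section \ref{result}, $u$ is a local minimizer of \eqref{program}. We fix $i$, write $\kappa=\kappa_i$, and put
\[
w=2(u_3-t_i)/\kappa,\qquad F=1\text{ on }\{w\ge0\},\qquad F=-1\text{ on }\{w<0\}.
\]

\begin{lemma}\label{equation}
The opening $u_3$ is continuous on $\Gamma_c$. On every sufficiently small disc $B$ centered at a point of $\Gamma_i$ we have
\begin{equation}\label{eq}
w=K*\big(1_B(F+\beta(w))\big)+h .
\end{equation}
Here $h\in C^\infty(B)$, and $\beta$ is continuous, vanishes at $0$, and is $C^\infty$ up to $0$ from either side.
\end{lemma}

\begin{proof}
1) By $(A_4)$, $j(t')\le j(t)+j'_+(t)(t'-t)+C(t'-t)^2$. Local minimality therefore gives
\begin{equation}\label{first}
a(u,v)-\ell(v)+\int_{\Gamma_c}j_+'(u_3)v_3\ge0\quad\text{whenever $u+v$ is feasible.}
\end{equation}
For smooth $v$ supported near a point $x_0\in\Gamma_c$, the left side thus equals $\int v_3\,dp$ for a measure $p\ge0$ which is locally in $H^{-1/2}$. This measure vanishes on any open set where $u_3$ has a positive essential infimum. After multiplying $p$ by a cutoff, $(E_1)$ and $(E_2)$ give
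\begin{equation}\label{rep}
u_3=K*p-K*(\chi j'_+(u_3))+h\quad\text{a.e.\ near }x_0,
\end{equation}
with a cutoff $\chi$ and a smooth $h$. The second potential is continuous, because $j'_+(u_3)\in L^4$.

2) Take the right side of \eqref{rep} as the representative of $u_3$ near $x_0$. It is lower semicontinuous, so $u_3\le0$ on $\supp p$. In particular $K*p$ is finite and $p$ has no atoms there. Averages of $K(\cdot-y)$ over discs centered at $x$ are at most $CK(x-y)$. So $u_3(x)$ is the limit of its averages, and is nonnegative. Hence $u_3=0$ on $\supp p$.

We now argue as in the continuity principle of potential theory \cite{Landkof}. Let $x_1\in\supp p$ be near $x_0$, let $S$ be the part of $\supp p$ in a small closed disc about $x_1$, and let $p_\epsilon$ be the restriction of $p$ to $B_\epsilon(x_1)$. The potentials of $p_\epsilon$ and $p-p_\epsilon$ are lower semicontinuous, and their sum is continuous relative to $S$. So both are continuous relative to $S$, and $K*p_\epsilon\to0$ uniformly on $S$ by Dini's theorem. If $x'\in S$ is nearest to $x$, then $|x'-y|\le2|x-y|$ for $y\in S$, whence $K*p_\epsilon(x)\le CK*p_\epsilon(x')$. The convergence is therefore uniform on $\R^2$, and $u_3$ is continuous at $x_1$. Off $\supp p$ continuity is clear.

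3) Near a point of $\Gamma_i$ we now have $p=0$ and $-j'_+(u_3)=\frac\kappa2(F+\beta(w))+\text{const}$. This gives \eqref{eq}.
\end{proof}

The next lemma compares $F$ with other choices of the branch of $j$. It is the only further use we make of minimality.

\begin{lemma}\label{flip}
There is a multiple $E$ of the Bessel kernel of $(1-\Delta)^{-1}$ such that, for $B$ small enough, $\Kt=K-E$ satisfies $\Kt\ge K/2$ on $B-B$ and
\begin{equation}\label{flipineq}
\tfrac12\langle\varphi,\Kt*\varphi\rangle+\int w\varphi\le0
\end{equation}
for all measurable $\varphi$ which vanish outside $B$ and satisfy $|F+\varphi|\le1$ on $B$. Moreover,
\begin{equation}\label{nondeg}
\int_{B_r(x)}|w|\ge cr^3\quad\text{whenever }B_r(x)\subset B .
\end{equation}
\end{lemma}

\begin{proof}
Fix a cutoff $\chi$ on $\R^3$, equal to $1$ near the center of $B$, with support so small that $u_3$ is close to $t_i$ on $\Gamma_c\cap\supp\chi$. Put $v=\frac\kappa2\chi U[\varphi]$, with normal trace $\frac\kappa2f$, where $f=\chi\,(K*\varphi)$. As $B$ shrinks, $\|v\|_V+\|f\|_\infty\to0$ uniformly in $\varphi$. So $u\pm v$ are feasible, and \eqref{first} is an equality for $v$. Since $j(t)+\frac\kappa2|t-t_i|$ is $C^{1,1}$ near $t_i$, we get
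\[
0\le\Pi(u+v)-\Pi(u)\le\tfrac12a(v,v)+\frac{\kappa^2}4\int\big(|w|+Ff-|w+f|\big)+C\|f\|_{L^2}^2 .
\]
The integrand is at most $-\varphi w-\varphi f$, because $|w+f|\ge(F+\varphi)(w+f)$. Convolution with $K$ locally gains one derivative, so $\|f\|_{L^2}\le C\|\varphi\|_{H^{-1}}$. By \eqref{cut},
\[
\tfrac12\langle\varphi,K*\varphi\rangle+\int w\varphi\le C\|\varphi\|^2_{H^{-1}}=:\tfrac12\langle\varphi,E*\varphi\rangle .
\]
Recall that $0<E(x)\le C\log(2+1/|x|)$ and $|\nabla^lE(x)|\le C|x|^{-l}$ for $l=1,2$. Hence $\Kt\ge K/2$ near $0$.

Finally, each of the two functions $\varphi=(\pm1-F)1_{B_r(x)}$ has one sign, and one of them has $L^1$ norm at least $\pi r^2$. Inserting that one in \eqref{flipineq} gives \eqref{nondeg}.
\end{proof}

We fix such a disc $B$, any concentric disc $B'\Subset B$, and a cutoff $\chi_0$ supported in $B$ and equal to $1$ on $B'$. We write
\[
G=\chi_0F,\qquad w=K*G+g=\Kt*G+\tilde g .
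\]
By \eqref{eq} and the Calder\'on--Zygmund estimates, $w$ and $\beta(w)$ belong to $W^{1,4}_{\rm loc}(B)$. Consequently $g,\tilde g\in W^{2,4}_{\rm loc}(B')$. In particular $w$ is locally $C^{1/2}$, and $g,\tilde g$ are locally $C^{1,1/2}$.

\section{The stability inequality}\label{stability}
We derive a second order condition without knowing any regularity of the front. The comparison with maxima and minima of deformed sets, and its use for perimeter bounds, come from the theory of nonlocal minimal surfaces \cite{SV,CSV}. In double integrals, kernels are evaluated at $x-y$, and we write $\eta=\eta(x)$, $\eta'=\eta(y)$, and likewise for other functions.

\begin{lemma}\label{stable}
For every unit vector $e$, the derivative $\mu=\partial_eG$ is a finite measure $\mu^+-\mu^-$, and
\begin{equation}\label{growth}
|\mu|(B_r(x))\le Cr\qquad\text{for all $x$ and $r$}.
\end{equation}
For every Lipschitz function $\eta\ge0$ with compact support in $B'$,
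\begin{equation}\label{stab}
\begin{split}
8\iint K\eta\eta'\,d\mu^+d\mu^-\le{}&\iint K(\eta-\eta')^2\,d\mu\,d\mu\\
&+2\int\eta^2\partial_eg\,d\mu+2\iint E\eta\eta'\,d|\mu|\,d|\mu| .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
1) Put $J(G')=-\frac12\langle G',\Kt*G'\rangle-\int\tilde g\,(G'-G)$. By \eqref{flipineq}, $J(G')\ge J(G)$ if $|G'|\le1$ and $G'-G$ has compact support in $B'$. Let $\eta$ be smooth, let $\Phi_t$ be the flow of $\eta e$, and put $G_t=G\circ\Phi_t$ and $D_t=G_t-G_{-t}$. Expanding the quadratic form gives
\[
J(\max\{G_t,G_{-t}\})+J(\min\{G_t,G_{-t}\})=J(G_t)+J(G_{-t})-\langle D_t^+,\Kt*D_t^-\rangle .
\]
Therefore
\begin{equation}\label{second}
\langle D_t^+,\Kt*D_t^-\rangle\le J(G_t)+J(G_{-t})-2J(G).
\end{equation}

2) The function $t\mapsto J(G_t)$ is $C^2$. For the linear term this follows by a change of variables, since $\tilde g\in W^{2,4}_{\rm loc}$. For the quadratic term, split $\Kt$ on $B-B$ into smooth even dyadic pieces $k$, supported where $|x|\sim r$, with $|\nabla^lk|\le Cr^{-1-l}$ for $l\le2$. Then
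\[
\langle G_t,k*G_t\rangle=\iint k(\Phi_{-t}x-\Phi_{-t}y)\det D\Phi_{-t}(x)\det D\Phi_{-t}(y)\,G(x)G(y)\,dx\,dy .
\]
The $t$-derivatives of $\Phi_{-t}x-\Phi_{-t}y$ are $O(|x-y|)$. So this expression has $C^2$ norm $O(r)$ on $|t|\le1$, which is summable over the pieces.

The right side of \eqref{second} is thus $O(t^2)$. As $\Kt\ge c>0$ on $B-B$, we get $\|D_t^+\|_{L^1}\|D_t^-\|_{L^1}\le Ct^2$. Also $\int D_t=O(t)$, so $\|D_t\|_{L^1}=O(t)$. Since $D_t/t\to2\eta\mu$ as distributions, $\eta\mu$ is a finite measure. As $B'$, $\eta$ and $e$ are arbitrary, $F\in BV_{\rm loc}(B)$ and $G\in BV(\R^2)$.

3) The first two derivatives of $G_t$ at $t=0$ are $\eta\mu$ and $\eta\partial_e(\eta\mu)$. The contribution of a piece $k$ to the second derivative of $J(G_t)$ at $0$ is therefore
\[
-\iint k\eta\eta'\,d\mu\,d\mu+\int\eta\,\partial_e\big(\eta\,(k*G)\big)\,d\mu
=\tfrac12\iint k(\eta-\eta')^2d\mu\,d\mu+\int\eta\,(\partial_e\eta)(k*G)\,d\mu .
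\]
The linear term contributes $\int\eta\,\partial_e(\eta\tilde g)\,d\mu$, by approximation in $W^{2,4}$. The terms containing $\partial_e\eta$ add up to $\int\eta(\partial_e\eta)w\,d\mu$. This vanishes, since $G$ is locally constant on $B'\cap\{w\ne0\}$.

Any weak limits of $D_t^\pm/t$ as $t\downarrow0$ dominate $2\eta\mu^\pm$. The kernel is positive and lower semicontinuous, so \eqref{second} yields
\begin{equation}\label{stab0}
8\iint\Kt\eta\eta'\,d\mu^+d\mu^-\le\iint\Kt(\eta-\eta')^2\,d\mu\,d\mu+2\int\eta^2\partial_e\tilde g\,d\mu .
\end{equation}
This extends to Lipschitz $\eta$ by mollification and Fatou's lemma.

4) Let $\eta$ be a standard cutoff between concentric discs $B_r$ and $B_{2r}$ lying in a fixed compact subset of $B'$. The function $\Kt(\eta-\eta')^2$ is Lipschitz and vanishes unless $x$ or $y$ is in $B_{2r}$. Its mixed second derivatives are bounded by $C|x-y|^{-1}(r+|x-y|)^{-2}$. Integrating by parts and using $|G|\le1$, we see that the right side of \eqref{stab0} is at most $Cr$. Hence $\mu^+(B_r)\mu^-(B_r)\le Cr^2$. Since $|\mu(B_r)|\le2\pi r$, we get $|\mu|(B_r)\le Cr$. As $B'$ is arbitrary, this bound holds for $DF$ on compact subsets of $B$, and \eqref{growth} follows.

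5) By \eqref{growth}, $E*|\mu|$ is bounded and $E*\mu$ is continuous. Substituting $\Kt=K-E$ and $\partial_e\tilde g=\partial_eg+E*\mu$ in \eqref{stab0} gives \eqref{stab}.
\end{proof}

\section{Regular and singular points}\label{points}
A jump of the traction across a smooth curve produces an infinite slope of the opening. This explains the following terminology.

\begin{definition}
A point $x\in\Gamma_i$ is regular if $\limsup_{y\to x}|w(y)|/|y-x|=\infty$. Otherwise it is singular.
\end{definition}

\subsection{The slope at a given scale}
Consider a point of $\Gamma_i\cap B'$ and take it as the origin. All constants in this subsection are locally uniform in that point. Fix a smooth radial function $\psi$ with values in $[0,1]$, equal to $0$ on $B_{1/2}$ and to $1$ outside $B_1$. Put $K^r=K\psi(\cdot/r)$, the superscript being a label, and define
\[
P(r)=\nabla g(0)+(\nabla K^r*G)(0).
\]
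For small $r$ and $|y|\le r$ we have
\begin{equation}\label{taylor}
w(y)=P(r)\cdot y+R_rG(y)+O(r^{3/2}),
\end{equation}
where
\[
R_rG(y)=\int\big[K(y-y')-K(y')-y\cdot\nabla K^r(-y')\big]G(y')\,dy' .
\]
The bracket is bounded in absolute value by
\begin{equation}\label{kernel}
C\big(|y-y'|^{-1}+|y'|^{-1}\big)\ \text{ if }|y'|\le2r,\qquad Cr^2|y'|^{-3}\ \text{ if }|y'|>2r .
\end{equation}
Hence
\begin{equation}\label{zyg}
|w(y)-P(r)\cdot y|\le C_0r\qquad(|y|\le r).
\end{equation}
In particular, the origin is singular if and only if $P(r)$ stays bounded as $r\to0$.

Let $\Theta=K\,(\psi(2\,\cdot)-\psi)$, which is smooth and supported in $\overline{B_1}$. Then
\begin{equation}\label{incr}
P(r/2)-P(r)=\int\nabla\Theta(-y)G(ry)\,dy .
\end{equation}
For a unit vector $e$ put $F^e(y)=\sign(e\cdot y)$. Integration by parts gives
\begin{equation}\label{half}
\int\nabla\Theta(-y)F^e(y)\,dy=2e\int_\R\Theta(se^\perp)\,ds=4\log2\;K(e^\perp)\,e .
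\end{equation}
We also need
\begin{equation}\label{flat}
R_rF^e(y)\ge-Cz\qquad\text{if $|y|\le r$ and }z=e\cdot y>0 .
\end{equation}
To see this, split $K=(K-K^r)+K^r$. The first part contributes $\int_{|e\cdot y'|<z}(K-K^r)\,dy'\ge0$. The second contributes a function which vanishes at $0$ together with its gradient. Its Hessian $\nabla^2K^r*F^e$ is $O(1/r)$ and annihilates $e^\perp$. So this function is $O(z^2/r)$.

\begin{lemma}\label{singular}
Suppose the origin is singular. Then no sequence $F(r_n\,\cdot)$ with $r_n\to0$ converges in $L^1_{\rm loc}(\R^2)$ to a constant. Nor does $F(r\,\cdot)$ converge in $L^1_{\rm loc}$ to some $F^e$ as $r\to0$.
\end{lemma}

\begin{proof}
The second assertion follows from \eqref{incr} and \eqref{half}, since $P$ is bounded. For the first, suppose the limit is the constant $\sigma$, necessarily $\pm1$. We may assume $P(r_n)\to P$. By \eqref{taylor} and \eqref{kernel}, $w(r_ny)/r_n\to P\cdot y+\sigma R_11(y)$ boundedly on $B_1$. The function $f=K*1_{B_1}$ is even and smooth near $0$, and $\nabla K^1$ is odd. Therefore $R_11(y)=\lim_{R\to\infty}R\,(f(y/R)-f(0))=0$. Now $Fw\ge0$ gives $\sigma P\cdot y\ge0$ on $B_1$, so $P=0$. This contradicts \eqref{nondeg}.
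\end{proof}

\subsection{The front near a regular point}
We follow the growing slope through the dyadic scales. Andersson, Shahgholian and Weiss \cite{ASW} use this idea for quadratic polynomials in the unstable obstacle problem.

\begin{lemma}\label{c1a}
Near a regular point, $\Gamma_i$ is a $C^{1,\alpha}$ graph for some $\alpha>0$, across which $w$ changes sign. If $\nu(x)$ is the unit normal pointing into $\{w>0\}$, then, locally uniformly in the point $x$ of the graph,
\begin{equation}\label{prof}
w(x+y)=4K(\nu(x)^\perp)\,(\nu(x)\cdot y)\log(1/|y|)+O(|y|).
\end{equation}
In particular, all points of the graph are regular.
\end{lemma}

\begin{proof}
1) Let $x_0$ be regular. We will choose first $\alpha\in(0,\frac12]$ and then a large $N$. The constants $c,C,C_1$ in steps 1) and 2) depend on neither. Pick $y_0$ close to $x_0$ with $|w(y_0)|\ge2N|y_0-x_0|>0$. For $x\in\Gamma_i$ with $|x-x_0|\le|y_0-x_0|/2$ put $r_0=|y_0-x|$, so that $|w(y_0)|\ge Nr_0$. Take $x$ as the origin and write
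\[
r_n=2^{-n}r_0,\qquad P_n=P(r_n),\qquad \nu_n=P_n/|P_n| .
\]
By \eqref{zyg}, $|P_0|\ge N-C_0$.

Call scale $n$ \emph{$b$-flat} if $w(y)\,(\nu_n\cdot y)>0$ whenever $|y|\le r_n$ and $|\nu_n\cdot y|>br_n$. For such a scale, with $b\le1$, \eqref{incr} and \eqref{half} give
\begin{equation}\label{ode}
P_{n+1}-P_n=4\log2\;K(\nu_n^\perp)\nu_n+O(b),\qquad|\nu_{n+1}-\nu_n|\le Cb/|P_n| .
\end{equation}
By \eqref{zyg}, scale $n$ is $C_0/|P_n|$-flat. For large $N$, induction therefore gives $|P_n|\ge N/2+cn$.

2) We claim that scale $n$ is $b_n$-flat, where $b_n=2^{-\alpha n}$. For $n=0$ there is nothing to prove. Assume the claim for all $l<n$, and put $e=\nu_n$, $r=r_n$. By \eqref{ode}, $|e-\nu_l|\le Cb_l/(\alpha N)\le b_l$ for large $N$. So for $l<n$ we have $G=F^e$ on $B_{r_l}$ outside the strip $|e\cdot y'|\le2b_lr_l$.

We estimate $R_r(G-F^e)(y)$ for $|y|\le r$ by \eqref{kernel}. The disc $B_{2r}$ contributes at most $Cb_nr(1+\log(1/b_n))$. The annuli $r_{l+1}<|y'|\le r_l$ with $l\le n-2$ contribute at most
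\[
C\sum_l r^2b_l/r_l=Cb_nr\sum_l2^{-(1-\alpha)(n-l)}\le Cb_nr .
\]
The region $|y'|>r_0$ contributes at most $Cr^2/r_0\le Cb_nr$. The error in \eqref{taylor} is also at most $Cb_nr$. With \eqref{flat} we find, for $z=e\cdot y>b_nr$,
\[
w(y)\ge\big(N/2+cn-C_1(1+\alpha n)\big)z .
\]
This is positive if $\alpha\le c/C_1$ and $N>2C_1$. The case $z<-b_nr$ is symmetric, and the claim follows.

3) By \eqref{ode}, $\nu_n$ converges to some $\nu(x)$, with $|\nu_n-\nu(x)|\le b_n$. Summing \eqref{ode} and using \eqref{zyg} gives \eqref{prof}. Moreover, $w(x+y)$ has the strict sign of $\nu(x)\cdot y$ whenever
\[
|y|\le r_0\quad\text{and}\quad|\nu(x)\cdot y|>8|y|^{1+\alpha}r_0^{-\alpha}.
\]
This holds for all $x\in\Gamma_i$ near $x_0$, with $r_0$ bounded below. Comparing these sign conditions at two points gives $|\nu(x)-\nu(x')|\le C|x-x'|^\alpha$. They also show that, in a small square about $x_0$ with one side parallel to $\nu(x_0)$, each full segment in that direction meets $\Gamma_i$ exactly once, and that the resulting graph has normal $\nu$.
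\end{proof}

The next step is a bootstrap in the spirit of \cite{BFV}. Here the linearized operator has only logarithmic order, as it does for the rotating patches of \cite{CCG}.

\begin{lemma}\label{smooth}
The graph in Lemma \ref{c1a} is of class $C^\infty$.
\end{lemma}

\begin{proof}
In this proof points are written $(x,z)$, and the graph is $z=\gamma(x)$, with $w>0$ above it. We denote H\"older norms in the variable $x$ by $\|\cdot\|_\sigma$. Suppose $\gamma\in C^{1+\sigma}_{\rm loc}$ with $\sigma>0$. It suffices to show that $\gamma\in C^{1+\sigma+\theta}$ near any given point, taken as the origin, whenever
\[
0<\theta<\min\{\sigma/2,\ 1/(4\sigma+2)\},\qquad\sigma+\theta\notin\mathbb N .
\]

1) Write $\check f(x,z)=f(x,\gamma(x)+z)$. For $k\in C_c^\infty(\R^2)$ put $k_r=r^{-2}k(\cdot/r)$. Then
\[
(k_r*f)^\vee(x,z)=\iint k\Big(s,\ \zeta+\int_0^s\gamma'(x-rs')\,ds'\Big)\check f(x-rs,z-r\zeta)\,ds\,d\zeta .
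\]
The $x$-derivative of the left side is $r^{-1}(1,\gamma')\cdot((\nabla k)_r*f)^\vee$. These two formulas give the cases $\tau=0$ and $\tau=1$ of
\begin{equation}\label{gain}
\|(k_r*f)^\vee(\cdot,z)\|_{\sigma'+\tau}\le Cr^{-\tau}\sup_{|z'-z|\le Cr}\|\check f(\cdot,z')\|_{\sigma'}\qquad(0\le\sigma'\le\sigma),
\end{equation}
and $0<\tau<1$ follows by interpolation. The interval on the right is longer by $O(r)$.

For any small $\rho$ we have $K-K^\rho=\sum r\Theta_r$, summed over $r=\rho,\rho/2,\dots$. Near the origin, \eqref{eq} reads
\[
w=(K-K^\rho)*(F+\beta(w))+h_\rho
\]
with $h_\rho$ smooth. Note that $\check F=\sign z$ for $z\neq0$, and that $\check w(\cdot,z)$ does not change sign. So by \eqref{gain}, a bound on $\|\check w(\cdot,z)\|_{\sigma'}$ which is uniform in $z$, with $\sigma'\le\sigma$, gives such a bound with exponent $\sigma'+\frac12$ on a smaller neighborhood. Starting from $\sigma'=0$, we reach the exponent $\sigma+\frac12$ in finitely many steps. Interpolation with $|\check w|\le C|z|^{1/2}$ yields
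\[
\|\beta(\check w(\cdot,z))\|_\sigma\le C|z|^{1/(4\sigma+2)} .
\]
Fix a small $\rho$ and put $g_\rho=(K-K^\rho)*\beta(w)+h_\rho$. Applying \eqref{gain} to $k=\nabla\Theta$ at $z=0$ and summing over $r$, we find that $(b_1,b_2)(x)=\nabla g_\rho(x,\gamma(x))$ is of class $C^{\sigma+\theta}$.

2) Put $v=\gamma'$. We differentiate $w(x,\gamma(x))=0$ term by term, using that $\nabla F$ is the measure $2(-v,1)\,dx$ on the graph. The differentiated series converges uniformly because $v$ is H\"older continuous. The result is $\mathcal Lv=-b_1$, where
\[
\mathcal Lv(x)=\int A(x,s)\frac{v(x)-v(x-s)}{|s|}\,ds+b_2(x)v(x)
\]
and
\[
A(x,s)=2|s|\,(K-K^\rho)\big(s,\gamma(x)-\gamma(x-s)\big).
\]
The coefficient $A$ is nonnegative, vanishes for $|s|\ge\rho$, and is at least $c$ for $|s|\le c\rho$. It is a smooth function of $s$ and $(\gamma(x)-\gamma(x-s))/s$. Hence $\|A(\cdot,s)\|_\sigma\le C$ and $\|A(\cdot,s)\|_{\sigma+1}\le C/|s|$, and so $\|A(\cdot,s)\|_{\sigma+\theta}\le C|s|^{-\theta}$.

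Let $\eta$ be a cutoff supported in $(-\delta,\delta)$ and equal to $1$ near $0$, and put $Y=\eta v$. Then
\[
\mathcal LY(x)=-\eta(x) b_1(x)+2\sum_r\int r\Theta_r\big(x-y,\gamma(x)-\gamma(y)\big)(\eta(x)-\eta(y))v(y)\,dy .
\]
The substitution $y=x-rs$ shows that the term with index $r$ has $C^\sigma$ norm $O(r)$. Differentiating before substituting shows that its $C^{\sigma+1}$ norm is $O(1)$. Thus $\mathcal LY\in C^{\sigma+\theta}([-3\delta,3\delta])$.

3) Let $\Delta_tf=f(\cdot+t)-f$, and fix an integer $n>2\sigma+2$. For $0<t<\delta/n$ and $|x|\le2\delta$, the Leibniz rule expresses $\Delta_t^n\mathcal LY-\mathcal L\Delta_t^nY$ as a linear combination of the terms
\[
\int\Delta_t^lA(x,s)\;\Delta_t^{n-l}\big(Y-Y(\cdot-s)\big)(x+lt)\,\frac{ds}{|s|}+\Delta_t^lb_2(x)\,\Delta_t^{n-l}Y(x+lt),
\]
where $1\le l\le n$. If $l>\sigma+1$, the two factors in the integral are bounded by $Ct^{\sigma+\theta}|s|^{-\theta}$ and $C|s|^{2\theta}$. Otherwise $n-l>\sigma$, and they are bounded by $Ct^{2\theta}$ and $C\min\{t^\sigma,|s|^{2\theta}\}$. In both cases the integral is $O(t^{\sigma+\theta})$, and so is the term with $b_2$. Therefore $|\mathcal L\Delta_t^nY|\le Ct^{\sigma+\theta}$ on $[-2\delta,2\delta]$.

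This interval contains the support of $\Delta^n_tY$. At a maximum point of $|\Delta_t^nY|$ we thus have
\[
|\mathcal L\Delta_t^nY|\ge\Big(c\log\frac{c\rho}{4\delta}-\sup|b_2|\Big)\max|\Delta_t^nY| .
\]
Fix $\delta$ so small that the bracket is at least $1$. Then $|\Delta_t^nY|\le Ct^{\sigma+\theta}$, which characterizes $Y\in C^{\sigma+\theta}$.
\end{proof}

\section{Main regularity result}\label{result}

\begin{theorem}\label{main}
Assume $(A_1)$--$(A_4)$, and let $u$ be a local minimizer of \eqref{program}. Then $u_3$ is continuous on $\Gamma_c$, and each front $\Gamma_i$ has the following properties.
\begin{enumerate}
\item[(a)] $\Gamma_i$ has locally finite length in $\Gamma_c$. Its singular points form a relatively closed set of $\mathcal H^1$ measure zero. Near every other point $x\in\Gamma_i$ it is an embedded $C^\infty$ curve, and with a unit normal $\nu$ at $x$,
\begin{equation}\label{profile}
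u_3(x+y)=t_i+\frac{\kappa_i}{\pi M(\nu)}\,(\nu\cdot y)\log\frac1{|y|}+O(|y|).
\end{equation}
\item[(b)] If the material is metric, there are no singular points. Thus $\Gamma_i$ is a locally finite union of disjoint $C^\infty$ curves without endpoints in $\Gamma_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Continuity is Lemma \ref{equation}. By Lemmas \ref{c1a} and \ref{smooth}, the regular points form a relatively open subset of $\Gamma_i$, near which $\Gamma_i$ is a $C^\infty$ curve satisfying \eqref{profile}. Since $F$ jumps across this curve, its length is locally finite by Lemma \ref{stable}.

The set $\{F=1\}$ has locally finite perimeter in $B$. By the theorems of De Giorgi and Federer \cite[Theorems 3.59 and 3.61]{AFP}, at $\mathcal H^1$-almost every $x\in B$ the functions $F(x+r\,\cdot)$ converge in $L^1_{\rm loc}$, as $r\to0$, to a constant or to some $F^e$. By Lemma \ref{singular}, such a point is not singular. This proves (a).

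2) Let the material be metric, and suppose that the center of $B$ is singular. Take it as the origin. Fix a unit vector $e$ and a cutoff $\chi$ supported in $B'$ and equal to $1$ near $0$. For small $r>0$ put
\[
\zeta=\sqrt{\min\{K,1/r\}},\qquad\lambda=\chi\mu,\qquad q=\int\zeta^2\,d\lambda .
\]
All $O(1)$ terms below are uniform in $r$. By \eqref{growth},
\[
q=\int K^r\,d\mu+O(1)=e\cdot P(r)+O(1).
\]
Since the origin is singular, $q=O(1)$.

We apply \eqref{stab} with $\eta=\chi\zeta\le C|x|^{-1/2}$. By \eqref{growth}, $|x|^{-1/2}\in L^{3/2}(|\mu|)$, and $E(x-\cdot)$ is bounded in $L^3(|\mu|)$ uniformly in $x$. So the last term of \eqref{stab} is $O(1)$. Next we use the identity
\[
(\chi\zeta-\chi'\zeta')^2=\chi\chi'(\zeta-\zeta')^2+(\chi-\chi')(\chi\zeta^2-\chi'\zeta'^2).
\]
It turns \eqref{stab} into
\begin{equation}\label{almost}
8\iint K\zeta\zeta'\,d\lambda^+d\lambda^--\iint K(\zeta-\zeta')^2\,d\lambda\,d\lambda\le2\int\zeta^2f\,d\lambda+O(1),
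\end{equation}
where
\[
f(x)=\chi(x)\partial_eg(x)+\int K(x-y)(\chi(x)-\chi(y))\,d\mu(y).
\]
The function $f$ is bounded, independent of $r$, and $C^{1/2}$ near $0$. Hence $\zeta^2|f-f(0)|\le C|x|^{-1/2}$, and the right side of \eqref{almost} is $2f(0)q+O(1)=O(1)$.

3) Add $q^2=\iint\zeta^2\zeta'^2\,d\lambda\,d\lambda$ to both sides of \eqref{almost}. With
\[
a=1/\zeta(x)=\max\{d(x),\sqrt r\},\qquad b=1/\zeta(y),\qquad c=d(x-y),
\]
the result is
\begin{equation}\label{triangle}
\iint\frac{c^2-(a-b)^2}{(abc)^2}\,\big(d\lambda^+d\lambda^++d\lambda^-d\lambda^-\big)+2\iint\frac{(a+b)^2-c^2}{(abc)^2}\,d\lambda^+d\lambda^-\le C .
\end{equation}
The diagonal is a null set by \eqref{growth}. Since the material is metric,
\[
|a-b|\le|d(x)-d(y)|\le c\le d(x)+d(y)\le a+b .
\]
So both integrands in \eqref{triangle} are nonnegative.

4) Suppose $|x-y|\le\delta|x|$ with $\delta$ small. As $d$ is smooth away from $0$ and homogeneous of degree $\frac12$,
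\[
|a-b|\le C|x-y|\,|x|^{-1/2}\le C\sqrt\delta\,c,\qquad c\le C\sqrt\delta\,a .
\]
Fix $\delta$ so small that both integrands are at least $1/(2a^2b^2)$ for such pairs. Partition each annulus $Z_n=\{2^{-n}\le|x|<2^{1-n}\}$ into a fixed number of sets of diameter at most $\delta2^{-n}$. In \eqref{triangle} we keep only pairs lying in the same set, let $r\to0$, and use the Cauchy--Schwarz inequality. This gives
\[
\sum_n\big(2^n|\lambda|(Z_n)\big)^2<\infty .
\]
Consequently $|\mu|(B_\rho)=o(\rho)$ as $\rho\to0$. Using two orthogonal directions $e$, we get $|DF|(B_\rho)=o(\rho)$. By the Poincar\'e inequality, a sequence of the functions $F(\rho\,\cdot)$ converges in $L^1_{\rm loc}$ to a constant. This contradicts Lemma \ref{singular} and proves (b).
\end{proof}

Although the law is discontinuous, the adhesive stress can now be recovered stably from approximate displacements.

\begin{corollary}
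In the situation of Theorem \ref{main}{\rm (b)}, let $\omega\subset\Gamma_c$ be compact. There is a constant $C$ such that, for every feasible $v$ with $\|v-u\|_V\le1$,
\[
\|j'_+(v_3)-j'_+(u_3)\|_{L^1(\omega)}\le C\min\big\{\|v_3-u_3\|_{L^\infty(\omega)},\ \|v-u\|_V^{4/5}\big\}.
\]
\end{corollary}

\begin{proof}
The expansion \eqref{profile} is locally uniform, so $\{x\in\omega:|u_3-t_i|\le s\}$ has area at most $Cs$. With $f=|v_3-u_3|$, the integrand is at most $Cf+\sum_i\kappa_i1_{\{|u_3-t_i|\le f\}}$. Each of these sets has area in $\omega$ at most $C\|f\|_{L^\infty(\omega)}$, and also at most $Cs+s^{-4}\|f\|^4_{L^4}$. Take $s=\|f\|_{L^4}^{4/5}$ and use the trace inequality $\|f\|_{L^4}\le C\|v-u\|_V$.
\end{proof}

\section{A singular minimizer}\label{crystal}
We now show that the conclusion of Theorem \ref{main}(b) fails for some materials, even for global minimizers.

\subsection{Three compliant directions}
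Suppose $K$ is invariant under rotation by $120^\circ$. Put $K_*=\max_{S^1}K$ and $\bar K=\int_{S^1}K$. The maximum is attained at three unit vectors $\tau_1,\tau_2,\tau_3$ with sum zero. Let $z_l=\tau_l^\perp\cdot x$, so that $z_1+z_2+z_3=0$. In this section we put
\[
F=\sum_{l=1}^3\sign z_l,\qquad w=4K_*\sum_{l=1}^3z_l\log\frac1{|z_l|},\qquad\delta(x)=\min_l|z_l| .
\]
Both $F$ and $w$ are odd, $F=\pm1$ off the three lines $z_l=0$, and $w$ is homogeneous of degree one. If $|x|=1$ and $0<\delta=z_1\le z_2$, then $z_1+z_2\ge\sqrt3/2$, and
\begin{equation}\label{entropy}
\frac{w}{4K_*}=z_1\log\frac{z_1+z_2}{z_1}+z_2\log\frac{z_1+z_2}{z_2}\ge\delta\log\frac{\sqrt3}{2\delta}+\delta\log2\ge\delta\log\frac1\delta+\frac\delta2 .
\end{equation}
So $F=\sign w$, and $\{w=0\}$ is the union of the three lines.

On functions of $z_l$ alone, the multiplier $1/M$ acts, locally and up to smooth terms, as the one-dimensional multiplier $2\pi K_*/|\xi|$. The multiplier $1/|\xi|$ maps $\sign z$ to $\frac2\pi z\log(1/|z|)$ in the same sense. Hence
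\begin{equation}\label{exact}
w-K*(\chi F)\ \text{ is smooth near $0$, for every cutoff $\chi$ equal to $1$ near $0$.}
\end{equation}

\begin{lemma}\label{calib}
There is an absolute constant $\epsilon_0>0$ such that, if $\bar K\le\epsilon_0K_*$, then
\[
\int_D\int_DK(x-y)\,dx\,dy\le\int_D\big(|w|-2K_*\delta\big)
\]
for every bounded measurable set $D$ contained in $\{w>0\}$ or in $\{w<0\}$.
\end{lemma}

\begin{proof}
1) By symmetry let $D\subset\{w>0\}$. We order points by the function $\delta(x)|x|^{1/2}$, whose level sets are null. The double integral is then at most $2\int_DI(x)\,dx$, where
\[
I(x)=\int_{T(x)}K(x-y)\,dy,\qquad T(x)=\{y:w(y)>0,\ \delta(y)|y|^{1/2}<\delta(x)|x|^{1/2}\}.
\]
The function $I$ is homogeneous of degree one. By \eqref{entropy} it suffices to prove
\begin{equation}\label{goal}
I(x)\le2K_*\delta\log(1/\delta)\qquad\text{for }|x|=1,\quad \delta=\delta(x)\in(0,\tfrac12].
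\end{equation}
We label the lines so that $\delta=z_1(x)\le z_2(x)$. All constants below are absolute. Note that
\begin{equation}\label{horns}
T(x)\subset\bigcup_l\{y:|z_l(y)|<\delta\,|\tau_l\cdot y|^{-1/2}\}.
\end{equation}

2) Let $\delta\le\epsilon\le1/100$, with $\epsilon$ to be fixed. Outside $B_{1/4}(x)$ we have $|x-y|\ge(1+|y|)/9$. By \eqref{horns} this region contributes at most $CK_*\delta$ to $I(x)$.

Points of $T(x)$ inside $B_{1/4}(x)$ satisfy $0<z_1(y)<\delta|y|^{-1/2}\le\delta(1+C|y-x|)$. Those with $z_1(y)\ge\delta$ lie in two sectors of angle $O(\delta)$ with vertex $x$. They also contribute at most $CK_*\delta$.

For the rest we use polar coordinates about $x$. A ray pointing towards the line $z_1=0$ at angle $\vartheta\in(0,\pi)$ stays in $B_{1/4}(x)\cap\{0<z_1<\delta\}$ for a length at most $\min\{1,\delta/\sin\vartheta\}$. Separating the cases $\sin\vartheta<\epsilon$ and $\sin\vartheta\ge\epsilon$, we obtain altogether
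\[
I(x)\le2K_*\delta\big(\log(\epsilon/\delta)+C\big)+\delta\bar K/\epsilon .
\]
Fix $\epsilon$ with $\log\epsilon+C\le-1$. Then \eqref{goal} holds for $\delta\le\epsilon$, provided $\epsilon_0\le2\epsilon$.

3) If $\epsilon\le\delta\le\frac12$, the right side of \eqref{goal} is at least $\epsilon K_*$. Splitting the integral at $|y-x|=R\ge4$ and using \eqref{horns} gives $I(x)\le R\bar K+CK_*R^{-1/2}$. Choose $R$ large and then $\epsilon_0$ small.
\end{proof}

\subsection{Cubic crystals}
In its crystal axes, a cubic material has the energy form
\[
\mathbf C\varepsilon:\varepsilon=c_0(\operatorname{tr}\varepsilon)^2+2c_1\sum_l\big(\varepsilon_{ll}-\tfrac13\operatorname{tr}\varepsilon\big)^2+4c_2\sum_{k<l}\varepsilon_{kl}^2
\]
with $c_0,c_1,c_2>0$. The quotient $c_2/c_1$ is the Zener anisotropy ratio. We glue along a $(111)$ face, so that $\mathbf n=(1,1,1)/\sqrt3$ plays the role of $e_3$. Cyclic permutation of the axes shows that $K$ is invariant under rotation by $120^\circ$.

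\begin{lemma}\label{cubic}
For fixed $c_0,c_2$ we have $\bar K/K_*\to0$ as $c_1\to0$.
\end{lemma}

\begin{proof}
1) Let $\xi=(1,-1,0)/\sqrt2$, which is orthogonal to $\mathbf n$. Let $\mathbf a$ be the multiple of $(1,1,0)$ with $\mathbf a\cdot\mathbf n=1$. Then $\sym(\mathbf a\otimes\xi)$ is diagonal and trace free. Testing \eqref{stiff} with $U=\mathbf a\exp(-\sqrt{c_1}\,t)$ gives $M(\xi)\le C\sqrt{c_1}$. Hence $K_*\to\infty$. Since $K/K_*\le1$ on $S^1$, by dominated convergence it remains to bound $M(\xi)$ from below, uniformly in $c_1$, for each unit vector $\xi\perp\mathbf n$ outside a finite set.

2) Let $Q\varepsilon$ consist of the trace and the off-diagonal entries of $\varepsilon$. Suppose $Q\sym(\mathbf a\otimes\mathbf b)=0$ for nonzero $\mathbf a,\mathbf b\in\mathbb C^3$. If no $b_l$ vanished, then $a_k/b_k=-a_l/b_l$ for all $k\ne l$, which forces $\mathbf a=0$. So, say, $b_3=0$. Then $a_3=0$ and $a_1b_2+a_2b_1=a_1b_1+a_2b_2=0$, whence $b_1=\pm b_2$. Thus $\mathbf b$ is a complex multiple of a permutation of $(1,\pm1,0)$.

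This excludes $\mathbf b=\mathbf n$. Let $\xi$ be parallel to none of the projections of those vectors onto $\mathbf n^\perp$. Then it also excludes $\mathbf b=\xi+\lambda\mathbf n$ for every $\lambda\in\mathbb C$.

3) Consider the operator $U\mapsto Qe_\xi(U)$ on $H^1(0,1;\mathbb C^3)$. Its leading coefficient is injective, so
\[
\|U\|_{H^1}\le C\big(\|Qe_\xi(U)\|_{L^2}+\|U\|_{L^2}\big).
\]
Its kernel is finite-dimensional and invariant under differentiation. If it were nontrivial, it would contain an exponential $\mathbf ae^{\mathrm i\lambda t}$, which step 2) excludes. By compactness the term $\|U\|_{L^2}$ can be dropped. Therefore $|U(0)|^2\le C(\xi)\int_0^1|Qe_\xi(U)|^2$, and this gives the required lower bound.
\end{proof}

\begin{theorem}\label{counter}
Fix $c_0,c_2>0$, and let $c_1>0$ be sufficiently small. Let $\Omega$ be made of this cubic crystal and coincide with $H$ near $0\notin\overline{\Gamma_u}$, the plane $x_3=0$ being a $(111)$ face. Let $j(t)=2\min\{t,1\}$, and let $\Gamma_c=B_\rho$ with $\rho$ sufficiently small. Then there is a load satisfying $(A_3)$ for which \eqref{program} has a unique global minimizer, whose front consists of three diameters of $B_\rho$ meeting at angles of $60^\circ$.
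\end{theorem}

\begin{proof}
1) By Lemma \ref{cubic}, Lemma \ref{calib} applies. Fix a cutoff $\chi$ on $\R^3$ with small support, equal to $1$ near $0$. By \eqref{exact} there is a smooth function $h$ such that $u=\chi\,(U[\chi F]+he_3)$ has normal trace $1+w$ near $0$. For small $\rho$, $u$ is feasible and has the stated front. Define
\[
\ell(v)=a(u,v)+\int_{\Gamma_c}(1-F)v_3 .
\]
For $v$ supported near a point of $\Gamma_c$ this equals $a(he_3,v)+\int v_3$, so $(A_3)$ holds.

2) Let $u+v$ be feasible. Choose a measurable $F'$ with values $\pm1$ and $F'(w+v_3)=|w+v_3|$, and put $\varphi=(F'-F)1_{B_\rho}$. Since $j(t)=t+1-|t-1|$,
\begin{equation}\label{diff}
\Pi(u+v)-\Pi(u)=\tfrac12a(v,v)-\int\varphi v_3+\int|\varphi||w| .
\end{equation}
Let $Z=\chi U[\varphi]$ and $\ell'(v)=a(Z,v)-\int\varphi v_3=a_H(Z,v)-a_H(U[\varphi],\chi v)$. Only terms containing $\nabla\chi$ survive in this difference, so $|\ell'(v)|\le C\|\varphi\|_{L^1}\|v\|_{H^1(\Omega\cap\{0<\chi<1\})}$. By \eqref{cut} and Korn's inequality,
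\begin{align*}
\int\varphi v_3-\tfrac12a(v,v)&=\tfrac12a(Z,Z)-\ell'(Z)-\ell'(v-Z)-\tfrac12a(v-Z,v-Z)\\
&\le\tfrac12\langle\varphi,K*\varphi\rangle+C\|\varphi\|_{L^1}^2,
\end{align*}
with $C$ independent of $\rho$.

3) Almost everywhere, $\varphi=2\cdot1_{D_-}-2\cdot1_{D_+}$ with $D_\pm\subset\{\pm w>0\}$. Put $D=D_+\cup D_-$. The mixed term in $\langle\varphi,K*\varphi\rangle$ is nonpositive, so Lemma \ref{calib} gives
\[
\Pi(u+v)-\Pi(u)\ge4K_*\int_D\delta-C|D|^2 .
\]
The set $\{\delta<s\}\cap B_\rho$ has area at most $12\rho s$, whence $\int_D\delta\ge|D|^2/(24\rho)$. For small $\rho$ the energy difference is therefore positive if $|D|>0$. If $|D|=0$, it equals $\frac12a(v,v)$ by \eqref{diff}. So $u$ is the unique global minimizer.
\end{proof}

\begin{remark}
For an isotropic material, step 1) still gives a displacement with three crossing fronts and $a(u,v)+\int_{\Gamma_c} j'_+(u_3)v_3=\ell(v)$ for all $v\in V$. It solves the hemivariational inequality associated with \eqref{program}, but by Theorem \ref{main}(b) it is not a local minimizer. So minimality cannot be weakened to criticality in that statement.
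\end{remark}

\section*{Conclusion}
For a homogeneous body with a flat bond and a load which is smooth near the bond, the crack fronts of local minimizers are smooth outside a set of length zero. They are smooth everywhere inside the bond when $\sqrt M$ satisfies the triangle inequality, a condition which involves neither the load nor the adhesive law. Strongly anisotropic crystals can have crossing fronts in the state of least energy. We have not shown that \eqref{metric} is necessary for smoothness, and we do not know whether singular points are always isolated.

\end{document}
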